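\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\begin{document}

\title[Splitting HODLR2D into two HODLR matrices]{Splitting HODLR2D into two HODLR matrices: exact sums, and approximate products for definite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article reduces hierarchical matrices in $d$ dimensions to $d$ ordinary HODLR matrices, each with its own ordering of the particles. Consider a HODLR2D matrix with block rank $p$, $L$ levels and at most $p$ particles per leaf. We prove that it is exactly the sum of two HODLR matrices of rank $\Oc(p)$, on two trees that depend only on the particles and on $L$. If its Hermitian part is at least a fixed positive multiple of its norm, it is also, to relative accuracy $\epsilon$, the product of two HODLR matrices of rank $\Oc(pL^2\log^2(N/\epsilon))$. The planar system is then solved by two HODLR solves. The product form extends to ill-conditioned systems that a local multilevel change of basis makes definite. Both results hold in $d$ dimensions with $d$ matrices. For sums, $d$ is the least possible number: for the kernels $\log r$ and $1/r$ on a uniform grid, an approximation with spectral error $1$ by $d-1$ HODLR matrices, on any trees of logarithmic depth, needs rank $N^{\Omega(1)}$. We determine this exponent in two and three dimensions.

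\smallskip\noindent\textbf{Key words.} Hierarchical matrices, HODLR, Weak admissibility, Direct solvers, Rank lower bounds
\end{abstract}

\maketitle

\section{Introduction}

The HODLR and HSS formats compress the interaction between any two disjoint clusters of a binary tree. Their main attraction is that they have fast direct solvers involving no further approximation~\cite{AD,CGP}. For $N$ particles filling a square, however, adjacent clusters interact with numerical rank about $\sqrt N$. Kandappan, Gujjula and Ambikasaran~\cite{KGA} observed that the growth comes from shared edges, whereas a shared vertex costs only logarithmic factors. Their HODLR2D format therefore compresses vertex sharing blocks and subdivides edge sharing ones. It was extended to $d$ dimensions, as HODLR$d$D, in~\cite{KKA}. The format recovers an almost linear matrix-vector product, but the HODLR solver no longer applies, and~\cite{KGA} leaves a direct solver to future work.

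This article shows that the ordinary HODLR format is enough, provided that it is used on more than one tree. We hand the lines of the quadtree to two trees, alternating from level to level. Two boxes that share an edge are divided by one line, so they stay together in the tree that does not own that line. Only boxes meeting at a vertex can be divided in both trees, and these are the neighbors that HODLR2D compresses. This gives a sum of two HODLR matrices. A multiplicative version of the argument gives, for definite systems, a product of two HODLR matrices, which can be inverted factor by factor.

Several other routes to direct solvers in higher dimensions are known. The methods of~\cite{CMZ,HY,MHDY} introduce further layers of compression, and their complexity estimates assume rank bounds for intermediate matrices. For elliptic problems, inverses have $\Hc$-matrix approximations~\cite{BH,FMP}, and Green's matrices have sparse multilevel Cholesky factors~\cite{SSO}. We know of no earlier factorization of such matrices into a bounded number of HODLR matrices of polylogarithmic rank, and of no earlier rank lower bound for sums over several arbitrary trees.

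The use of several trees is familiar in geometry, where about $d+1$ shifted quadtrees are a standard tool~\cite{Chan}. The closest relatives of our results concern tree covers, in which distances are approximated by a few trees. Two trees suffice in the plane~\cite{BKT,LMSZ}, and the construction in~\cite{BKT} also alternates between two trees from scale to scale. The minimum in $\Rb^d$ was recently shown to be $d$~\cite{CK,ETC}. Those theorems are about path lengths. For matrices one must also deal with cancellation between summands and with factors that do not commute.

Our results are listed below. They concern $L$-level trees with at most $p$ particles per leaf.
\begin{itemize}
\item Every HODLR$d$D matrix of rank $p$ is exactly a sum of $d$ HODLR matrices of rank $\Oc(p)$ (Theorem~\ref{th:sum}).
\item If it is $\kappa$-definite (Definition~\ref{def:definite}), it is $\epsilon$-close to a product of $d$ HODLR matrices whose rank is polynomial in $p$, $L$, $\kappa$ and $\log(N/\epsilon)$. A multilevel preconditioner may be applied first (Theorem~\ref{th:prod}).
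\item On uniform planar meshes, two factors of polylogarithmic rank therefore suffice for the first kind equation with kernel $1/r$ and for uniformly elliptic finite element problems (Corollary~\ref{cor:plane}).
\item For $\log r$ and $1/r$ on a uniform grid, with spectral error $1$, no choice of $d-1$ trees of depth $\Oc(\log N)$ gives summands of subpolynomial rank. Up to logarithms, the best rank is $N^{1/2}$ for $d=2$ and $N^{1/3}$ for $d=3$ (Theorem~\ref{th:lower}).
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
Fix $d\ge2$. Let $\Pc\subset[0,1)^d$ be a set of $N$ particles, which index the rows and columns of our matrices. For regions $X,Y$, the submatrix indexed by their particles is $A(X,Y)$, and $\Cb^X$ is the space of vectors supported on the particles in $X$. Distances and diameters refer to the maximum norm unless we write $\|\cdot\|_2$. Implied constants may depend on $d$.

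A \emph{box of level $\ell$} is a product of intervals $[m2^{-\ell},(m+1)2^{-\ell})\subset[0,1)$. We fix integers $L,p\ge1$ and assume throughout that \emph{every box of level $L$ contains at most $p$ particles}. Two boxes of the same level are \emph{neighbors} if their closures meet. Neighbors differ in between $0$ and $d$ coordinates, and they are \emph{vertex sharing} if they differ in all $d$.

\subsection{$\Hc$-matrix and HODLR$d$D matrix}
Start with the pair formed by the unit cube and itself. Replace each inadmissible pair of level less than $L$ by all pairs of children, and repeat. The resulting \emph{blocks} partition the matrix. For an $\Hc$-matrix, a pair is admissible if the boxes are not neighbors. For a HODLR$d$D matrix, vertex sharing pairs are admissible too. In either format, the matrix has \emph{rank $p$} if every block has rank at most $p$. We use the following consequence.
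\begin{equation}\label{eq:parents}
\parbox{0.85\textwidth}{The parents of the two boxes of a block are neighbors. In a HODLR$d$D matrix they differ in at most $d-1$ coordinates.}
\end{equation}
On the uniform grid with $N=2^{dL}$, polynomial interpolation approximates the matrices of the kernels $\log r$ and $1/r$, within $\epsilon$ in the spectral norm, by $\Hc$-matrices of rank $\Oc(\log^d(N/\epsilon))$. The same holds for their Galerkin matrices~\cite{Hack}.

\subsection{HODLR matrix}
A \emph{cluster tree} is a binary tree of subsets of $\Pc$, called clusters. Its root is $\Pc$, its leaves are single particles, and each other cluster is the disjoint union of its two children.

\begin{definition}
On a given cluster tree, the \textbf{HODLR rank} of $H$ is the largest rank of $H(S,S')$ over siblings $S,S'$. The \textbf{HSS rank} is the largest rank of $H(S,\Pc\setminus S)$ or $H(\Pc\setminus S,S)$ over clusters $S$.
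\end{definition}

The complement of a cluster is the union of its sibling and the siblings of its ancestors. Hence
\begin{equation}\label{eq:ranks}
\text{HODLR rank}\ \le\ \text{HSS rank}\ \le\ \text{depth}\times\text{HODLR rank}.
\end{equation}
Inversion preserves the HSS rank. An invertible HSS system can be solved at a cost linear in $N$ and polynomial in the rank~\cite{CGP}.

\section{Sums of HODLR matrices}\label{sec:sum}

\subsection{Interlaced trees}
For $1\le j\le L$, a \emph{plane of generation $j$} is a hyperplane $x_\mu=t$, where $t\in(0,1)$ is an odd multiple of $2^{-j}$. It \emph{divides} a set that has points with $x_\mu<t$ and points with $x_\mu\ge t$.

\begin{definition}
Let $1\le k\le d+1$. The \textbf{interlaced trees} $\Tc_1,\dots,\Tc_k$ are built as follows. Tree $i$ \emph{owns} the planes of generations $j\equiv i\pmod k$. Starting from the unit cube, it goes through these generations in increasing order. In each generation it cuts its current cells, one cut at a time, by all planes of that generation that divide them. The particles in the final cells are then bisected by cardinality. Cuts that leave no particle on one side are suppressed.
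\end{definition}

After generation $j$ the cells have sides at most $2^{1-j}$. Therefore
\begin{equation}\label{eq:cell}
\parbox{0.85\textwidth}{a cell that is cut or created in generation $j$ has sides at most $2^{k+1-j}$ and is a union of $\Oc(1)$ boxes of level $j$.}
\end{equation}
The final cells contain $\Oc(p)$ particles, and each tree has depth $\Oc(L+\log p)$.

For $Z\subset\Rb^d$, let $g_i(Z)$ be the least generation of a plane owned by tree $i$ that divides $Z$, or $\infty$ if there is none. The \emph{home} of $Z$ is the first tree that maximizes $g_i(Z)$. Since different trees own different planes, we have the following.
\begin{equation}\label{eq:home}
\parbox{0.85\textwidth}{If $Z$ is divided by a plane of generation at most $j$ owned by its home, then it is divided by $k$ distinct planes of generation at most $j$.}
\end{equation}

\subsection{The splitting}

\begin{theorem}[Sums]\label{th:sum}
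We have $A=H_1+\dots+H_k$, with $H_i$ of HODLR rank at most $r$ on $\Tc_i$, in each of the following cases.
\begin{enumerate}[(i)]
\item $A$ is a HODLR$d$D matrix of rank $p$, $k=d$ and $r=\Oc(p)$.
\item $A$ is an $\Hc$-matrix of rank $p$, $k=d+1$ and $r=\Oc(p)$.
\item $A$ has rank $p$ in either format, $k\le d$ and $r=\Oc\big(p\sum_{m=0}^{L}2^{m(d-k)}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a block $(X,Y)$, let $Z$ be the union of the parents of $X$ and $Y$. Put the whole block into $H_i$, where $\Tc_i$ is the home of $Z$.

Siblings inside a final cell have $\Oc(p)$ particles. So consider siblings $S,S'$ of $\Tc_i$ obtained by cutting a cell with a plane of generation $j$. On a pair of boxes of level $j$, the blocks of level at most $j$ contribute either zero or a submatrix of a single block. By~\eqref{eq:cell}, their total contribution to $H_i(S,S')$ has rank $\Oc(p)$.

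Now suppose that a block of level $\ell>j$ contributes. The cutting plane divides its set $Z$. By~\eqref{eq:home}, so do $k$ planes of generation at most $j\le\ell-1$. Such a plane divides neither parent, so it passes between them. The parents are neighbors, and therefore differ in at least $k$ coordinates. In cases (i) and (ii) this is impossible by~\eqref{eq:parents}.

In case (iii), both parents lie in the cell and touch a flat obtained by fixing $k$ coordinates in $2^{-j}\Zb$. Only $\Oc(1)$ such flats meet the closed cell. Each touches $\Oc(2^{(\ell-j)(d-k)})$ of its boxes of level $\ell-1$, and each of these boxes accounts for $\Oc(1)$ blocks. Summing over $\ell$ gives the bound.
\end{proof}

\begin{remark}
The splitting only sorts the existing blocks. It makes no error, and it preserves Hermitian symmetry. Parts (i) and (ii) show what the admissibility condition of~\cite{KGA} gains here: compressing vertex sharing blocks removes one tree and keeps the rank $\Oc(p)$.
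\end{remark}

\section{Products of HODLR matrices}\label{sec:prod}

In this section $k=d$. We first show that a product of local low-rank updates can be regrouped exactly into $d$ HODLR factors. We then approximate a definite hierarchical matrix by such a product.

\subsection{Multilevel sums and circuits}
A matrix $E$ is \emph{supported in} $Z$ if $E(x,y)=0$ unless $x,y\in Z$. It has \emph{range} $a$ if $E(x,y)=0$ whenever $x$ and $y$ are more than $a$ apart. Ranges add under multiplication. For a box $Q$ of level $\ell$, let $Q[\rho]$ be the closed cube of points at distance at most $\rho2^{-\ell}$ from $Q$.

\begin{definition}
A \textbf{multilevel sum} of rank $r$ is a matrix $E=\sum_QE_Q$, taken over the boxes of levels $0,\dots,L$, where $E_Q$ has rank at most $r$ and is supported in $Q[\rho]$.

A \textbf{gate} at $Q$ is an invertible matrix $I+E_Q$ with $E_Q$ as above. A \textbf{layer} is a product of gates on one level whose cubes $Q[\rho]$ are disjoint. A \textbf{circuit} of rank $r$ is a product of layers, in any order, with at most $\Lambda$ layers on each level.
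\end{definition}

The numbers $\rho$ and $\Lambda$ are treated as constants, on which the implied constants of this section may depend. The inverse and the adjoint of a circuit are circuits, and so is the product of two circuits.

A matrix of rank $p$ in either hierarchical format is a multilevel sum of rank $6^dp$, with $\rho=3$. The part $E_{\ge\ell}$ of a multilevel sum formed by the levels $\ell,\dots,L$ has range $\Oc(2^{-\ell})$. Writing $\ell(Q)$ for the level of $Q$, we have
\begin{equation}\label{eq:mult}
EF=\sum_Q\big(E_QF_{\ge\ell(Q)}+E_{\ge\ell(Q)+1}F_Q\big).
\end{equation}
Thus the product of multilevel sums of ranks $r$ and $r'$ is a multilevel sum of rank $r+r'$.

The next lemma is a multilevel form of the light cone arguments used for quantum circuits, as in~\cite{HHKL}.

\begin{lemma}[Regrouping]\label{lem:regroup}
Let $G$ be a circuit of rank $r$. Then $G$ is a multilevel sum of rank $\Oc(r+p)$. Moreover, $G=H_1\cdots H_d$, where $H_i$ is invertible and has HSS rank $\Oc(rL+p)$ on $\Tc_i$.
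\end{lemma}

\begin{proof}
Adjacent factors can be exchanged by conjugating either one of them:
\[
UV=(UVU^{-1})U=V(V^{-1}UV).
\]
Conjugation does not change the rank of the difference from the identity. We shall conjugate a gate only by gates of the same or a finer level.

\emph{Step 1: sorting by level.} Move the layers of level $0$ to the left, keeping their order and conjugating the layers that move. Then do the same with level $1$, and so on. A layer of level $\ell$ is conjugated by a product of original layers of finer levels. This product and its inverse have range at most $\sum_{m>\ell}\Lambda(2\rho+1)2^{-m}=\Oc(2^{-\ell})$. We obtain $G=G_1\cdots G_u$, ordered from coarse to fine, where $G_t-I$ has rank at most $r$ and is supported in $Q_t[\Oc(1)]$. Each box occurs at most $\Lambda$ times among the $Q_t$.

All gates of one layer were conjugated by the same matrix. Any subproduct of them is thus a conjugate of a layer, and has range $\Oc(2^{-\ell})$, as does its inverse. Summing over the layers gives the following.
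\begin{equation}\label{eq:cone}
\parbox{0.85\textwidth}{Any ordered subproduct of the $G_t$ of levels at least $\ell$ has range $\Oc(2^{-\ell})$, and so does its inverse.}
\end{equation}
The first assertion now follows from $G=I+\sum_t(G_t-I)G_{t+1}\cdots G_u$, because $I$ is a multilevel sum of rank $p$.

\emph{Step 2: sorting by tree.} Give the $G_t$ arbitrary labels in $\{1,\dots,d\}$. Move those with label $d$ to the right, keeping their order and conjugating the ones that move. Then do the same with label $d-1$, and so on. This replaces $G_t$ by $G_t'=C_t^{-1}G_tC_t$, where $C_t$ is the ordered product of the later $G_s$ with smaller labels. By~\eqref{eq:cone}, $G_t'-I$ is supported in $Z_t=Q_t[\rho']$, for a constant $\rho'$ \emph{that does not depend on the labels}. We may therefore choose the label of $G_t$ to be the home of $Z_t$. Let $H_i$ be the ordered product of the $G_t'$ with label $i$. Then $G=H_1\cdots H_d$.

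\emph{Step 3: the ranks.} Clusters inside a final cell have $\Oc(p)$ particles. Let $S$ be a cluster of $\Tc_i$ whose cell is created in generation $j$, and let $P_S$ be the projection onto $\Cb^S$. Up to sign, $H_i(S,\Pc\setminus S)$ and $H_i(\Pc\setminus S,S)$ are submatrices of the commutator $[H_i,P_S]$. The product rule for commutators gives
\[
\rank[H_i,P_S]\le\sum_{t\text{ with label }i}\rank[G_t',P_S].
\]
Each term is at most $2r$, and vanishes unless $Z_t$ meets both $S$ and $\Pc\setminus S$. It remains to show that this happens for $\Oc(1)$ of these gates on each level.

On a level where $\diam Z_t\ge2^{-j}$, only $\Oc(1)$ cubes meet the cell, by~\eqref{eq:cell}. Suppose that $\diam Z_t<2^{-j}$. The cube $Z_t$ is divided by a plane bounding the cell, and hence, by~\eqref{eq:home}, by $d$ planes of generation at most $j$. No two are parallel, since parallel ones are at least $2^{-j}$ apart. So $Z_t$ contains their common point, which is a point of $2^{-j}\Zb^d$ within $2^{-j}$ of the cell. There are $\Oc(1)$ such points, and each lies in $\Oc(1)$ cubes of the level.
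\end{proof}

\subsection{Definite matrices}

\begin{definition}\label{def:definite}
Let $\kappa\ge1$. A matrix $A$ is \textbf{$\kappa$-definite} if, for some $\beta>0$,
\[
\|A\|_2\le\beta\qquad\text{and}\qquad\operatorname{Re}v^*Av\ge(\beta/\kappa)\|v\|_2^2\quad\text{for all }v.
\]
\end{definition}

A Hermitian positive definite matrix with condition number $\kappa$ is $\kappa$-definite. In general, this is the classical sufficient condition~\cite{EES} for the convergence of GMRES restarted after every step, which is the solver used in~\cite{KGA}.

The proof below uses a multilevel basis adapted to the matrix, in the spirit of~\cite{TW}, and an elimination from fine to coarse levels, as in~\cite{MHDY,SSO}. Inverses are localized by polynomials, following~\cite{DMS}.

\begin{lemma}\label{lem:circuit}
Let $A$ be a $\kappa$-definite multilevel sum of rank $\Oc(p)$, and let $0<\epsilon<1$. There is a circuit $G$ of rank $\Oc(pLM^d)$ with $\|\beta GA^{-1}-I\|_2\le\epsilon$, where $M=\Oc(\kappa^2\log(4\kappa N/\epsilon))$. If $A$ is Hermitian, $\kappa^2$ can be replaced by $\sqrt\kappa$.
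\end{lemma}

\begin{proof}
Scale so that $\beta=1$, and write $A=\sum_RE_R$. Let $M=2^s$ be the least power of two with $M\ge2\kappa^2\log(4\kappa N/\epsilon)$.

\emph{Step 1: an orthogonal decomposition.} For a box $Q$, let $V_Q\subset\Cb^Q$ be spanned by the restrictions to $Q$ of the columns of all $E_R$ and $E_R^*$ with $\ell(R)<\ell(Q)$. On each coarser level only $\Oc(1)$ cubes $R[\rho]$ meet $Q$, so $\dim V_Q=\Oc(pL)$. The space $V_Q$ lies in the sum of the spaces of its children. Let $W_Q$ be its orthogonal complement in that sum, or in $\Cb^Q$ if $\ell(Q)=L$. The space $V_Q$ of the root is zero. Hence $\Cb^\Pc$ is the orthogonal sum of the $W_Q$, and $\dim W_Q=\Oc(pL)$.

Both $E_R$ and $E_R^*$ annihilate $W_Q$ when $\ell(R)<\ell(Q)$. Let $P$ be the orthogonal projection onto any sum of spaces $W_Q$ with $\ell(Q)\ge\ell$. Then $P$ has range $2^{-\ell}$, and
\begin{equation}\label{eq:local}
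AP=A_{\ge\ell}P\quad\text{and}\quad PA=PA_{\ge\ell}\quad\text{have range }\Oc(2^{-\ell}).
\end{equation}

\emph{Step 2: a path from $I$ to $A$.} To each box $R$ with $1\le\ell(R)\le L-s$, attach the sum of the $W_Q$ over its descendants $s$ levels below. To the root, attach the sum of all $W_Q$ with $\ell(Q)\le s$. The attached spaces have dimension $\Oc(pLM^d)$, and $u\le N$ of them are nonzero. List these from fine to coarse; the order within a level will be fixed later. Let $P_t$ be the orthogonal projection onto the sum of the first $t$, and put
\[
A_t=P_tAP_t+I-P_t.
\]
Then $A_0=I$ and $A_u=A$. Every $A_t$ is $\kappa$-definite with $\beta=1$, so $\|A_t^{-1}\|_2\le\kappa$. With $\Pi_t=P_t-P_{t-1}$, the increment
\[
\Delta_t=A_t-A_{t-1}=\Pi_t(AP_t-I)+P_{t-1}A\Pi_t
\]
has rank $\Oc(pLM^d)$ and norm at most $2$.

\emph{Step 3: the gates.} Define a polynomial $q$ of degree $M-1$ by $1-zq(z)=(1-z/\kappa)^M$, and set
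\begin{equation}\label{eq:gate}
G_t=I+q(A_{t-1})\Delta_t.
\end{equation}
Definiteness gives $\|I-A_{t-1}/\kappa\|_2^2\le1-\kappa^{-2}$. Hence $\|I-A_{t-1}q(A_{t-1})\|_2\le\epsilon/(4\kappa N)$, and
\[
A_{t-1}G_t=A_t-\big(I-A_{t-1}q(A_{t-1})\big)\Delta_t=(I+F_t)A_t,\qquad\|F_t\|_2\le\frac{\epsilon}{2N}.
\]
In particular, $G_t$ is invertible. By induction, $G=G_1\cdots G_u$ equals $(I+F_1)\cdots(I+F_u)A$. Thus $\|GA^{-1}-I\|_2\le e^{\epsilon/2}-1\le\epsilon$.

\emph{Step 4: locality.} Suppose that the $t$-th space is attached to a box $R$ of level $m\ge1$. By~\eqref{eq:local}, $A_{t-1}$ has range $\Oc(2^{-m-s})$, and $\Delta_t$ is supported within $\Oc(2^{-m-s})$ of $R$. As $\deg q<2^s$, the matrix $G_t-I$ is supported in $R[\rho_1]$, for a constant $\rho_1$ independent of $M$ and of the order within levels. For the root this is trivial. Now order the boxes on each level by the residues of their integer positions modulo a fixed integer larger than $2\rho_1+1$. Each residue class forms a layer, so $G$ is a circuit.

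If $A$ is Hermitian, the spectrum of every $A_t$ lies in $[1/\kappa,1]$. Take $1-zq(z)$ to be the Chebyshev polynomial of degree $M$ for this interval, normalized to be $1$ at $0$. It is bounded there by $2e^{-2M/\sqrt\kappa}$, which gives the smaller $M$.
\end{proof}

\subsection{The factorization}

\begin{theorem}[Products]\label{th:prod}
Let $A$ be a HODLR$d$D matrix or an $\Hc$-matrix of rank $p$. Suppose that $B_1AB_2$ is $\kappa$-definite for circuits $B_1,B_2$ of rank $p$, where $B_1=B_2=I$ is allowed. Put $\chi=\|B_1\|_2\|B_1^{-1}\|_2$. For every $0<\epsilon<1$ there are invertible matrices $H_1,\dots,H_d$ such that
\begin{equation}\label{eq:rel}
\|H_1\cdots H_dA^{-1}-I\|_2\le\epsilon,
\end{equation}
and the HSS rank of $H_i$ on $\Tc_i$, hence also its HODLR rank, is
\[
\Oc\Big(pL^2\big(\kappa^2\log(4\kappa\chi N/\epsilon)\big)^d\Big).
\]
If $B_1AB_2$ is Hermitian, $\kappa^2$ can be replaced by $\sqrt\kappa$.
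\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regroup} and~\eqref{eq:mult}, $\hat A=B_1AB_2$ is a multilevel sum of rank $\Oc(p)$. Apply Lemma~\ref{lem:circuit} to $\hat A$ with tolerance $\epsilon/\chi$, and put $H=\beta B_1^{-1}GB_2^{-1}$. Then
\[
HA^{-1}-I=B_1^{-1}(\beta G\hat A^{-1}-I)B_1
\]
has norm at most $\epsilon$. The matrix $H/\beta$ is a circuit of rank $\Oc(pLM^d)$. Regroup it by Lemma~\ref{lem:regroup}, and absorb $\beta$ into $H_1$.
\end{proof}

In the plane, the system $Ax=b$ is now treated by solving
\[
H_1y=b,\qquad H_2\tilde x=y,
\]
with a reordering of the unknowns between the two solves. By~\eqref{eq:rel}, $\|A\tilde x-b\|_2\le\frac{\epsilon}{1-\epsilon}\|b\|_2$ for every $b$.

The factors can be constructed, given $\beta$, $\kappa$, the blocks of $A$ and the gates of $B_1,B_2$. Store every low-rank term in factored form. The spaces $W_Q$ come from local orthogonalizations. Every other step applies terms of level at least $\ell$ to $(pLM)^{\Oc(1)}$ vectors supported in a cube $Q[\Oc(1)]$ of level $\ell$. By~\eqref{eq:cone} and~\eqref{eq:local}, the intermediate vectors stay in such a cube. These cubes have bounded overlap on each level. Hence the $H_i$ are obtained as lists of gates in $N(pLM)^{\Oc(1)}$ exact arithmetic operations, and $H_i^{\pm1}$ can then be applied within the same bound.

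\begin{corollary}\label{cor:plane}
Let $d=2$ and $0<\epsilon<1/2$, and use the uniform mesh of width $2^{-L}$ on the unit square. Each of the following matrices satisfies~\eqref{eq:rel} with two factors of HSS rank $\log^{\Oc(1)}(2N/\epsilon)$.
\begin{enumerate}[(i)]
\item The matrix of the kernel $\log r$ or $1/r$, with any diagonal that makes it $\Oc(1)$-definite.
\item The piecewise constant Galerkin matrix of the first kind integral equation with kernel $1/r$.
\item The piecewise linear Dirichlet stiffness matrix of $-\nabla\cdot a\nabla$, where $a$ is symmetric and measurable with fixed ellipticity bounds.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $B_1=B^*$ and $B_2=B$. In (i), let $B=I$.

In (ii), let $B$ be the transformation from the Haar basis, scaled by levels. Performed in place, it applies one orthogonal $4\times4$ matrix per box, acting on one representative of each child, together with a diagonal scaling. So it is a circuit of rank $4$. The condition number of $B^*AB$ is $\Oc(L^2)$ by Oswald~\cite{Osw}.

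In (iii), $A$ is an $\Hc$-matrix of rank $1$. Let $B$ be the transformation from the hierarchical basis. Level by level, it adds to each new node the mean of its two coarse neighbors, so it is a circuit of rank $3$. The condition number of $B^*AB$ is $\Oc(L^2)$ by Yserentant~\cite{Ys}.

In all cases $\|A^{-1}\|_2$ and $\|B^{\pm1}\|_2$ are bounded by powers of $N$. In (i) and (ii), first replace $A$ by an $\Hc$-matrix of rank $\Oc(\log^2(N/\epsilon))$ with error $\epsilon N^{-C}$. For large $C$, this changes $\kappa$ by a bounded factor and causes a relative error of at most $\epsilon/3$. Now apply Theorem~\ref{th:prod} with tolerance $\epsilon/3$.
\end{proof}

\begin{remark}
The rank in Theorem~\ref{th:prod} must grow as a power of $\kappa$. On the $n\times n$ grid with $n=2^L\ge16$, let $A$ be the identity minus the shift to the right. It is $\Oc(n^2)$-definite. Its inverse forms partial sums along rows and has norm at most $n$. If $X$ and $Y$ are the left and right quarters of the square, $A^{-1}(Y,X)$ has $n$ singular values equal to $n/4$. For $\epsilon\le1/9$, condition~\eqref{eq:rel} gives $\|H_2^{-1}H_1^{-1}-A^{-1}\|_2\le n/8$, so $(H_2^{-1}H_1^{-1})(Y,X)$ has rank at least $n$. But $X$ is covered by $\Oc(1)$ clusters of $\Tc_1$ in the left half, and $Y$ by $\Oc(1)$ clusters of $\Tc_2$ in the right half. If the factors have HSS rank $r$, this block has rank $\Oc(r)$. Hence $r=\Omega(n)$.
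\end{remark}

\section{Rank growth with fewer than $d$ trees}\label{sec:lower}

Now let $\Pc=\{0,1/n,\dots,(n-1)/n\}^d$, so that $N=n^d$. Let $K(x,y)=\phi(\|x-y\|_2)$ for $x\ne y$, where $\phi(r)=-\log r$ or $\phi(r)=1/r$. The diagonal of $K$ is arbitrary. In this section $\Tc_1,\dots,\Tc_{d-1}$ are \emph{arbitrary} cluster trees, whose clusters need not be connected or balanced.

A \emph{$t$-fold cut} is a pair
\[
I=S_1\cap\dots\cap S_t,\qquad J=\Pc\setminus(S_1\cup\dots\cup S_t),
\]
where $S_i$ is a cluster of $\Tc_i$ or the complement of one. The $0$-fold cut is $(\Pc,\Pc)$. On a $(d-1)$-fold cut, all summands have low rank at once. We show that some such cut has many close pairs of particles, and that these force a large rank.

\subsection{Close pairs force a large rank}

\begin{lemma}\label{lem:pairs}
Let $(x_\alpha,y_\alpha)$, $1\le\alpha\le m$, be pairs of particles with $0<\|x_\alpha-y_\alpha\|_2\le b$. Suppose that their midpoints satisfy $\|z_\alpha-z_{\alpha'}\|_\infty\ge400b|\alpha-\alpha'|$. Then every matrix within spectral distance $1$ of $K_0=[K(x_\alpha,y_{\alpha'})]$ has rank at least $m-1$.
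\end{lemma}

\begin{proof}
Assume $m\ge2$, so that $b\le1/400$. Put $\delta=30b$ and $F(z,t)=\phi\big((\|z\|_2^2+t^2)^{1/2}\big)$. Gaussian kernels are positive semidefinite, and
\[
-\log w=\int_0^\infty\frac{e^{-\tau w}-e^{-\tau}}{\tau}\,d\tau,\qquad w^{-1/2}=\int_0^\infty\frac{e^{-\tau w}}{\sqrt{\pi\tau}}\,d\tau.
\]
Hence $\Phi=[F(z_\alpha-z_{\alpha'},\delta)]$ is positive semidefinite on vectors with sum zero.

Consider $E=\frac12(K_0+K_0^T)-\Phi$. Let $\theta=0$ for the logarithm and $\theta=1$ for $1/r$. For $\alpha\ne\alpha'$ and $z=z_\alpha-z_{\alpha'}$, there is a vector $w$ with $\|w\|_2\le b$ such that
\[
E_{\alpha\alpha'}=\tfrac12\big(F(z+w,0)+F(z-w,0)\big)-\tfrac12\big(F(z,\delta)+F(z,-\delta)\big).
\]
At distance $r$ from the origin, the Hessian of $F$ has norm at most $2r^{-2-\theta}$. Each of the two averages is therefore within $8\delta^2\|z\|_2^{-2-\theta}$ of $F(z,0)$. Thus $|E_{\alpha\alpha'}|\le0.09\,b^{-\theta}|\alpha-\alpha'|^{-2}$, and the off-diagonal absolute row sums are below $0.3\,b^{-\theta}$.

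The diagonal entries of $E$ are at least $\phi(b)-\phi(30b)$, which is $\log30$ or $29/(30b)$. By Gershgorin's theorem all eigenvalues of $E$ exceed $2$. So $\operatorname{Re}v^*K_0v\ge2\|v\|_2^2$ for all $v$ with sum zero. After a perturbation of norm $1$, the matrix remains injective on these vectors.
\end{proof}

\subsection{Each tree removes at most one dimension}
Write $X^a$ for the open $a$-neighborhood of $X\subset\Rb^d$, with $\emptyset^a=\emptyset$. A \emph{filtration} is a family of open sets $(U_a)_{a>0}$ with $(U_a)^r\subset U_{a+r}$. The example that we need is the \emph{contact} of two sets of particles,
\[
C(I,J)_a=I^a\cap J^a.
\]
The next two lemmas are patterned on the union and Hurewicz theorems of coarse dimension theory~\cite{BD}. Related topological arguments give lower bounds for treewidth~\cite{BDN} and for tree covers~\cite{CK,ETC}. We prove the form needed for cluster trees in full.

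We use singular chains in $\Rb^d$ with coefficients modulo $2$. The support $|c|$ of a chain is the union of the images of its simplices.

\begin{definition}
A chain $c$ is \textbf{$r$-collapsible} if there is a chain $h$ with $|h|\subset|c|^r$ and $|c+\partial h|\subset|\partial c|^r$. For $D,\lambda\ge1$, a filtration $U$ is \textbf{$(D,\lambda)$-thin} if, for every $a>0$, every chain in $U_a$ of dimension at least $D$ is $\lambda a$-collapsible.
\end{definition}

Three observations will be used.
\begin{enumerate}[(a)]
\item A chain of positive dimension with $\diam|c|<r$ is $r$-collapsible. Take for $h$ the cone over $c$ from a point of $|\partial c|$, or from a point of $|c|$ if $\partial c=0$.
\item Suppose that $c=\partial h+w+\sum c_\alpha$, where $h$ and all $c_\alpha$ lie in $|c|^s$, while $w$ and all $\partial c_\alpha$ lie in $|\partial c|^s$. If every $c_\alpha$ is $r$-collapsible, then $c$ is $(r+s)$-collapsible: add their collapsing chains to $h$. This also holds for $s=0$, with $X^0=X$.
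\item An iterated barycentric subdivision $c'$ of $c$ satisfies $c=\partial h+w+c'$, with $h,c'$ in $|c|$ and $w,\partial c'$ in $|\partial c|$. By (b), we may subdivide a chain when proving that it is collapsible.
\end{enumerate}

\begin{lemma}\label{lem:union}
If $U$ and $V$ are $(D,\lambda)$-thin, then $U\cup V$ is $(D,3\lambda^2)$-thin.
\end{lemma}

\begin{proof}
Let $c$ be a chain of dimension at least $D$ in $U_a\cup V_a$. After subdivision, partition its simplices so that $c=c_1+c_2$, with $c_1$ in $U_a$ and $c_2$ in $V_a$. Let $h_1$ collapse $c_1$. Since $\partial c_1=\partial c+\partial c_2$, the chain $c+\partial h_1$ lies in $|\partial c|^{\lambda a}\cup V_{2\lambda a}$. Subdividing it gives $c=\partial h+w+c_3$, where $w$ lies in $|\partial c|^{\lambda a}$, $c_3$ lies in $V_{2\lambda a}$, and both $h$ and $c_3$ lie in $|c|^{\lambda a}$. Then $\partial c_3=\partial c+\partial w$ lies in $|\partial c|^{\lambda a}$, and $c_3$ is $2\lambda^2a$-collapsible. Apply (b).
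\end{proof}

\begin{lemma}\label{lem:tree}
Let $I,J\subset\Pc$. Suppose that $C(I\cap S,J\setminus S)$ and $C(I\setminus S,J\cap S)$ are $(D,\lambda)$-thin for every cluster $S$ of some cluster tree. Then $C(I,J)$ is $(D+1,189\lambda^6)$-thin.
\end{lemma}

\begin{proof}
Let $U^S$ be the union of the two filtrations in the hypothesis. It is $(D,\mu)$-thin with $\mu=3\lambda^2$. If $S$ has children $S',S''$, then $U^S\subset U^{S'}\cup U^{S''}$, because two particles separated by $S$ are separated by one of its children.

Let $c$ be a chain of dimension at least $D+1$ in $I^a\cap J^a$. After subdivision, partition its simplices as $c=\sum_{x\in I}c_x$, with $c_x$ in $\{x\}^a$. Put $c_S=\sum_{x\in I\cap S}c_x$. Let $e_S$ be the sum of the simplices of $\partial c_S$ that do not occur in $\partial c$. These also occur in $\partial(c+c_S)$, so
\[
|e_S|\subset(I\cap S)^a\cap(I\setminus S)^a\cap J^a\subset U^S_a.
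\]
The chain $\partial c_S+e_S$ lies in $|\partial c|$, and so does its boundary $\partial e_S$. As $e_S$ has dimension at least $D$, it is $\mu a$-collapsible, by a chain $f_S$, say. Then
\[
|f_S|\subset U^S_{2\mu a}\cap|c|^{\mu a},\qquad|\partial(c_S+f_S)|\subset|\partial c|^{\mu a}.
\]
At the root, $e_S=0$ and $f_S=0$.

For a leaf put $z_S=c_S+f_S$. For any other cluster put
\[
z_S=f_S+f_{S'}+f_{S''}=(c_S+f_S)+(c_{S'}+f_{S'})+(c_{S''}+f_{S''}).
\]
Each $f_S$ below the root occurs twice, so $c=\sum_Sz_S$. Every $z_S$ lies in $|c|^{\mu a}$ and has its boundary in $|\partial c|^{\mu a}$. At a leaf, $z_S$ has diameter less than $4\mu a$, and (a) applies. Otherwise $z_S$ lies in $(U^{S'}\cup U^{S''})_{2\mu a}$, and it is $6\mu^3a$-collapsible by Lemma~\ref{lem:union}. By (b), $c$ is $7\mu^3a$-collapsible, and $7\mu^3=189\lambda^6$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Fewer trees]\label{th:lower}
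Let $K$ be the grid matrix above. Suppose that
\[
\|K-(H_1+\dots+H_{d-1})\|_2\le1,
\]
where $H_i$ has HSS rank $r_i$ on an arbitrary cluster tree $\Tc_i$. There is a constant $c_d>0$ such that, for all sufficiently large $n$,
\begin{enumerate}[(i)]
\item $r_1+\dots+r_{d-1}\ge c_d\,n^{1/6^{d-1}}$ in every dimension $d\ge2$;
\item $r_1+\dots+r_{d-1}\ge c_d\,n$ if $d=2$ or $d=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
On a $(d-1)$-fold cut $(I,J)$, the matrix $\sum_iH_i(I,J)$ has rank at most $\sum_ir_i$. If $I\times J$ contains $m$ pairs as in Lemma~\ref{lem:pairs}, it follows that $\sum_ir_i\ge m-1$. It remains to find such pairs.

(i) Put $\lambda=\frac13n^{1/6^{d-1}}$, and take $n$ so large that $\lambda\ge1$. We claim that, for some $(d-1)$-fold cut and some $a>0$, the set $I^a\cap J^a$ has a connected component of diameter at least $\lambda a$.

Suppose not. Splitting chains by components and using (a) and (b), we see that the contact of every $(d-1)$-fold cut is $(1,\lambda)$-thin. Apply Lemma~\ref{lem:tree} to $\Tc_{d-1},\dots,\Tc_1$ in turn. The contact of every $(d-D)$-fold cut is then $(D,\lambda_D)$-thin, where $\lambda_1=\lambda$ and $\lambda_{D+1}=189\lambda_D^6$. Since $3\lambda_{D+1}\le(3\lambda_D)^6$, the filtration $C(\Pc,\Pc)$ is $(d,n/3)$-thin.

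The cube $\Omega=[0,1-1/n]^d$ lies in $\Pc^{1/n}$, so the $d$-chain $c$ of a triangulation of $\Omega$ is $\frac13$-collapsible. Thus $\partial c$ bounds in the open $\frac13$-neighborhood of $\partial\Omega$, which omits the center of $\Omega$. This is impossible, because $\partial c$ is nonzero in the homology of $\Rb^d$ with that center removed. The claim follows.

The component projects onto an interval of length at least $\lambda a$ on some axis. Choose $\Omega(\lambda)$ of its points with coordinates spaced by $(800\sqrt d+2)a$ on that axis. Within distance $a$ of each, choose $x_\alpha\in I$ and $y_\alpha\in J$. These pairs satisfy Lemma~\ref{lem:pairs} with $b=2\sqrt d\,a$.

(ii) Regard each $\Tc_i$ as a one-dimensional complex. There is a continuous map $f_i$ from the cube $[0,1-1/n]^d$ to $\Tc_i$ that sends each particle to its leaf, and each face of a grid cube into the subtree spanned by the corners of that face. It is built by induction on the dimension of the faces, since subtrees are contractible.

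The product $\Tc_1\times\dots\times\Tc_{d-1}$ has dimension $d-1$. Its cover by products of open vertex stars therefore has an open refinement in which no point lies in more than $d$ sets. Pull this refinement back by $(f_1,\dots,f_{d-1})$, pass to connected components, and take a finite subcover. Lebesgue's covering theorem~\cite{HW} states that a finite open cover of a $d$-cube with multiplicity at most $d$ has a member meeting two opposite faces. We obtain a connected set $\Gamma$ joining two opposite faces, and vertices $v_i$ of $\Tc_i$, such that $f_i(\Gamma)$ lies in the open star of $v_i$.

In each of the $n-1$ slabs of grid cubes between these faces, choose a grid cube that meets $\Gamma$. The subtree of $\Tc_i$ spanned by its corners meets the open star of $v_i$ and is not a point. So it contains one of the at most three edges at $v_i$, and the cluster below that edge splits the corners into two nonempty parts.

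Some two corners are separated by all $d-1$ of these clusters. For $d=2$ this is clear. For $d=3$, take corners $x,y$ separated by the first cluster. If the second does not separate them, take a corner $z$ on its other side. The first cluster separates $z$ from one of $x,y$, and this gives the pair.

Each slab thus supplies a pair in $I\times J$ for one of at most $6^{d-1}\le36$ cuts $(I,J)$. One cut serves at least $(n-1)/36$ slabs. Keeping every $700$th of these, we obtain $\Omega(n)$ pairs that satisfy Lemma~\ref{lem:pairs} with $b=\sqrt d/n$.
\end{proof}

\subsection{Inferences}
Take $n=2^L$, spectral error $1$ and trees of depth $\Oc(\log N)$. Combining Theorems~\ref{th:sum} and~\ref{th:lower} with~\eqref{eq:ranks}, we find that the least HODLR rank of the summands is as follows, for both kernels.
\begin{center}
\begin{tabular}{lcc}
\hline
Dimension & $d-1$ summands & $d$ summands\\
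\hline
$d=2$ & $N^{1/2+o(1)}$ & at most $\log^{\Oc(1)}N$\\
$d=3$ & $N^{1/3+o(1)}$ & at most $\log^{\Oc(1)}N$\\
$d\ge4$ & $N^{\Omega(1)}$ & at most $\log^{\Oc(1)}N$\\
\hline
\end{tabular}
\end{center}

In the plane the number of factors is optimal too. Give $K$ a zero diagonal, and let $A=K+2\|K\|_2I$, which is $3$-definite. Take $\epsilon=1/(3\|K\|_2)$. By Corollary~\ref{cor:plane}, two factors of polylogarithmic rank satisfy~\eqref{eq:rel}. A single factor $H$ would satisfy $\|H-A\|_2\le1$, and so would have HSS rank $\Omega(\sqrt N)$ on every tree.

\section{Conclusion}
The large ranks of HODLR matrices in the plane come from using a single ordering. With two interlaced orderings, a HODLR2D matrix with leaves no larger than its rank splits exactly into two HODLR matrices of comparable rank. If it is definite, possibly after multilevel preconditioning, it also factors approximately into two. In $d$ dimensions the same statements hold with $d$ orderings, and for sums $d$ orderings are necessary.

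Our results are asymptotic and assume exact arithmetic. We have not optimized the constants, analyzed rounding errors or run numerical experiments. Two questions remain open: the exact rank exponent for $d-1$ summands when $d\ge4$, and whether fewer than $d$ factors, on suitable trees, can suffice when $d\ge3$.

\end{document}
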